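# On Nash–Cournot equilibria in several markets with concave costs and firm-specific prices

Claude

*Autonomous unpublished manuscript*

**Abstract** Firms with concave costs compete in several markets, each firm facing its own affine prices. The usual existence proof, by a potential, requires the price slopes to have product form. We prove existence without this assumption. Suppose that variable costs are linear, capacities are unlimited, and each firm pays an arbitrary nondecreasing set-up cost for the set of markets it serves. Then a pure global equilibrium exists, for any numbers of firms and markets, whenever the slopes within each market differ by a factor of at most $6/5$. The largest admissible factor lies between $6/5$ and $(7+\sqrt{13})/8\approx1.326$, and beyond it deciding existence is NP-complete. With capacities no such tolerance remains: every fixed rational table of slopes either has product form or makes existence NP-complete for two-piece concave costs. With two markets, two nonproportional slope vectors, capacities and concave quadratic costs, it is NP-hard even to distinguish models having a global equilibrium from models having no local one.

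**Keywords** Nonconvex Nash–Cournot model · Several markets · Set-up cost · Existence of solution · Potential · NP-completeness

## 1 Introduction

Economies of scale make best responses discontinuous, so Kakutani's theorem does not provide a Cournot equilibrium. Muu, Nguyen and Quy [13] studied one market with piecewise-linear concave costs and affine prices that vary from firm to firm. They gave a sufficient condition for existence, and a search which either finds a global equilibrium or reports that there is none. The search was developed further in [14].

In one market the second outcome never occurs. This follows from the theory of decreasing best responses [11,16], or from the potential of the linear Cournot game [12,18]. In particular, the two entries marked unsolvable in [13, Table 2] cannot be correct for the model as stated. The questions of [13] become substantial when a firm's cost links several markets, as in [3]. A weighted potential then exists only if the slope $\beta_{ik}$ faced by firm $i$ in market $k$ has the product form $u_iv_k$. Small differences in ad valorem tariffs can destroy this form.

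Work on several markets has mostly assumed convex costs; see [1,7] and, for firm-specific affine prices, [8]. Closeness to a potential game yields approximate equilibria [4]. Lattice methods handle linked entry decisions of two chains [9]. To our knowledge, no earlier theorem gives exact equilibria for arbitrarily many firms and markets when concave costs link the markets and the slopes are only near product form.

We measure the distance from product form by the *spread*: the largest ratio of two slopes in one market, after the best rescaling of each firm's profit. The results are the following.

1. With linear variable costs, no capacities and arbitrary nondecreasing set-up costs, a spread of at most $6/5$ guarantees an equilibrium (Theorem 3.1). For two subclasses we find the exact bounds, $(7+\sqrt{13})/8$ and $27/20$.
2. For these models there is a critical spread $\kappa^*\in[6/5,(7+\sqrt{13})/8]$. Up to $\kappa^*$ an equilibrium always exists. Above it, existence is NP-complete with a bounded number of markets (Theorem 4.1). We do not determine $\kappa^*$ exactly.
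3. With capacities, existence is NP-complete for every fixed rational table of slopes whose spread exceeds $1$. This happens already in two markets (Theorem 5.1).
4. With capacities and concave quadratic costs, the hardness in two markets extends to local equilibria (Theorem 6.1).

The existence theorem rests on a gap between entering and staying. An entrant faces the outputs its rivals chose in its absence, while an incumbent faces outputs that have made room for it. We construct a set function whose increments lie between the two profits.

Several devices are borrowed. Maximizing a potential goes back to [12,17]. Odd rings are a standard obstruction under strategic substitutes (see, e.g., [15]). Turning an unsolvable game into a hardness proof is familiar from congestion games [2,5,6].

Section 2 fixes the model and Section 3 proves existence. Section 4 gives a solution method and the critical spread. Sections 5 and 6 treat capacities and local equilibria.

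## 2 The model with several markets

There are $n$ firms and $d$ markets. Firm $i$ has access to a set $K_i$ of markets and chooses $x_i=(x_{ik})_{k\in K_i}$ in a set $U_i\subseteq\mathbb R_+^{K_i}$. Let $Q_k:=\sum_i x_{ik}$. The profit of firm $i$ is

$$f_i(x)=\sum_{k\in K_i}x_{ik}(\alpha_{ik}-\beta_{ik}Q_k)-h_i(x_i),\qquad \beta_{ik}>0. \tag{2.1}$$

A point $x$ is a (global) *equilibrium* if each $x_i$ maximizes $f_i(\cdot,x_{-i})$ on $U_i$. It is a *local equilibrium* if each $x_i$ is a local maximizer. A model is *solvable* if it has an equilibrium. In complexity statements all data are rational and written in binary. We put $t_+:=\max(t,0)$.

The *spread* is the least $\kappa\ge1$ for which there are $u_i,v_k>0$ with

$$1\le \frac{\beta_{ik}}{u_iv_k}\le\kappa\qquad\forall i,\ \forall k\in K_i. \tag{2.2}$$

The case of spread $1$ is known [12,18].

**Proposition 2.1** *If the spread is $1$, the sets $U_i$ are compact and the costs are continuous, then the model is solvable.*

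*Proof* Under a change of $x_i$, the function

$$\sum_j\frac{\langle\alpha_j,x_j\rangle-h_j(x_j)}{u_j}-\frac12\sum_kv_k\Big(Q_k^2+\sum_jx_{jk}^2\Big)$$

changes by the same amount as $f_i/u_i$. Its maximizers are therefore equilibria. □

A *set-up cost model* is one with $U_i=\mathbb R_+^{K_i}$ and

$$h_i(x_i)=\sum_{k\in K_i}c_{ik}x_{ik}+F_i(\{k:x_{ik}>0\}), \tag{2.3}$$

where $F_i$ is any nondecreasing set function with $F_i(\emptyset)=0$. This covers plant costs, market entry costs and economies or diseconomies of scope. If $F_i$ is constant on nonempty sets, we speak of a *single set-up cost*.

The cost (2.3) is concave. For $M>\max\alpha_{ik}$, it gives the same best responses as the piecewise-linear concave cost

$$\min_{I\subseteq K_i}\Big\{F_i(I)+\sum_{k\in I}c_{ik}x_{ik}+M\sum_{k\notin I}x_{ik}\Big\}.$$

Deleting markets in which a firm would never sell, we may assume

$$a_{ik}:=(\alpha_{ik}-c_{ik})/\beta_{ik}>0.$$

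The operating profit in market $k$ is then $\beta_{ik}x_{ik}(a_{ik}-Q_k)$. Dividing $f_i$ by $u_i$ and multiplying quantities in market $k$ by $\sqrt{v_k}$ gives an equivalent set-up cost model with all slopes in $[1,\kappa]$. We call it *normalized*.

Suppose that a set $S$ of firms competes in market $k$ without set-up costs. The unique equilibrium outputs are $(a_{ik}-Q_k(S))_+$, where $Q_k(S)$ is the unique root of

$$Q=\sum_{i\in S}(a_{ik}-Q)_+. \tag{2.4}$$

For $i\notin S$ write $S+i:=S\cup\{i\}$ and put

$$E_{ik}(S):=\tfrac14\big(a_{ik}-Q_k(S)\big)_+^2,\qquad R_{ik}(S):=\big(a_{ik}-Q_k(S+i)\big)_+^2. \tag{2.5}$$

Firm $i$ can earn $\beta_{ik}E_{ik}(S)$ by entering against the outputs of $S$. It earns $\beta_{ik}R_{ik}(S)$ as a member of $S+i$.

A *plan* is a family $J=(J_i)$ of sets $J_i\subseteq K_i$. Put $S_k:=\{i:k\in J_i\}$, and let $x(J)$ consist of the equilibrium outputs of the sets $S_k$. For $I\subseteq K_i$ define

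$$\Gamma_i(J,I):=\sum_{k\in I\setminus J_i}\beta_{ik}E_{ik}(S_k)-\sum_{k\in J_i\setminus I}\beta_{ik}R_{ik}(S_k\setminus\{i\})-F_i(I)+F_i(J_i).$$

The plan is *stable* if $\Gamma_i(J,I)\le0$ for all $i$ and $I$.

**Lemma 2.1** *At $x(J)$, a deviation of firm $i$ with support $I$ gains at most $\Gamma_i(J,I)$. A set-up cost model is solvable if and only if it has a stable plan.*

*Proof* In each market of $J_i$, firm $i$ already has its largest possible operating profit. In any other market it can earn at most $\beta_{ik}E_{ik}(S_k)$. Its present set-up cost is at most $F_i(J_i)$. This proves the first claim, so stable plans give equilibria.

Conversely, let $x$ be an equilibrium and let $J_i$ be the support of $x_i$. Changing a positive coordinate cannot raise the set-up cost, so $x=x(J)$. By maximizing its operating profit on $I$ and selling nothing elsewhere, firm $i$ gains at least $\Gamma_i(J,I)$. Hence $J$ is stable. □

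We call firm $i$ *active* if $x_i\neq0$. In equilibrium, an active firm with a single set-up cost maximizes its operating profit in every market of $K_i$.

## 3 Existence of solution

We first show that some bound on the spread is needed. Consider one market with two firms, $a_1=1$ and $a_2=t$, and drop the index $k$. Put

$$\lambda(t):=\tfrac14-R_1(\{2\}),\qquad \mu(t):=\tfrac{t^2}4-E_2(\{1\}).$$

For $t\le1/2$ we have $\lambda=0<\mu$. For $t\ge2$ we have $\lambda=1/4$ and $\mu\ge7/16$. For $1/2<t<2$, with $y:=4t-1$,

$$\lambda(t)=\frac14-\frac{(2-t)^2}9,\qquad \mu(t)=\frac{4t-1}{16},\qquad \frac{\mu(t)}{\lambda(t)}=\frac{9}{14-y-13/y}.$$

Consequently

$$\mu(t)\ge\bar\kappa\,\lambda(t)\quad\forall t>0,\qquad \bar\kappa:=\frac{7+\sqrt{13}}8, \tag{3.1}$$

with equality at $t=(1+\sqrt{13})/4$. Also $\mu(1)/\lambda(1)=27/20$.

*Example 3.1* Let $1/2<t<2$ and $\kappa>\mu(t)/\lambda(t)$. Take three firms and three markets, indexed modulo $3$. Firm $i$ has $(a,\beta)=(1,\kappa)$ in market $i$ and $(a,\beta)=(t,1)$ in market $i+1$. Give each firm a single set-up cost $F$ with

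$$\frac{\kappa+t^2}4-\kappa\lambda(t)<F<\frac{\kappa+t^2}4-\mu(t).$$

Suppose there is an equilibrium. If firms $i-1$ and $i$ are both active, the operating profit of firm $i$ is at most the left side, so it should leave. If both are inactive, firm $i$ can earn at least the right side, so it should enter. Thus activity alternates around a ring of length three, which is impossible.

We now look for a sufficient condition. A *market potential* for market $k$ is a set function $\psi_k$ with $\psi_k(\emptyset)=0$ and

$$\beta_{ik}E_{ik}(S)\le\psi_k(S+i)-\psi_k(S)\le\beta_{ik}R_{ik}(S)\qquad\forall S,\ \forall i\notin S. \tag{3.2}$$

Here $S$ and $i$ range over the firms with access to market $k$.

**Lemma 3.1** *If every market has a market potential, then the model is solvable, whatever the functions $F_i$ are.*

*Proof* Let

$$\Psi(J):=\sum_k\psi_k(S_k)-\sum_iF_i(J_i). \tag{3.3}$$

By (3.2), replacing $J_i$ by $I$ increases $\Psi$ by at least $\Gamma_i(J,I)$. A maximizer of $\Psi$ is therefore stable. □

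In the next three lemmas we consider one market and omit $k$. With $Q=Q(S)$ and $x_j=(a_j-Q)_+$, define

$$\phi(S):=\frac12Q^2+\frac12\sum_{j\in S}x_j^2=\frac12\sum_{j\in S}a_jx_j. \tag{3.4}$$

This is the maximum of the classical potential for unit slopes. The two expressions give

$$a_j^2\le4\phi(S)\quad(j\in S),\qquad \phi(S)\le\tfrac12Q(S)\max_{j\in S}a_j. \tag{3.5}$$

**Lemma 3.2** *Let $i\notin S$ and $z:=a_i-Q(S)>0$. In $S+i$, let $x$ be the output of firm $i$, let $m$ be the number of other firms with positive output, and let $s$ be their total output. Put $\Delta:=\phi(S+i)-\phi(S)$. Then $a_i=2x+s$ and*

$$x\le z\le\frac{m+2}{m+1}\,x,\qquad \frac{xz}2\le\Delta\le\frac{m+2}{2(m+1)}\,x^2. \tag{3.6}$$

*If $m\ge1$, then also*

$$\phi(S+i)\ge x^2+xs+\frac{m+1}{2m}s^2. \tag{3.7}$$

*Proof* Let $Q:=Q(S)$, $Q':=Q(S+i)$ and $g(q):=q-\sum_{j\in S}(a_j-q)_+$. The function $g$ is increasing and concave, with $g(Q)=0$ and $g(Q')=x>0$. We have $a_i=Q'+x=2x+s$ and $Q'-Q=z-x$.

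On $[Q,Q']$ the slope of $g$ is at least $m+1$. Hence $0\le z-x\le x/(m+1)$. Moreover

$$\Delta=\frac{x^2}2+\int_Q^{Q'}g(q)\,dq.$$

By concavity the integral is at least $x(z-x)/2$. By the slope bound it is at most $x^2/(2(m+1))$. This proves (3.6).

Finally, the squares of the other outputs sum to at least $s^2/m$, which gives (3.7). □

**Lemma 3.3** *A market with all slopes in $[1,6/5]$ has a market potential $\psi$ satisfying $\phi\le\psi\le\frac65\phi$.*

*Proof* Assume first that each firm is either *high* ($\beta_i=6/5$) or *low* ($\beta_i=1$). Let $A(S)$ and $B(S)$ be the largest $a_j$ among the high and the low firms of $S$ respectively, with value $0$ if there is none. Define

$$\psi:=\frac{13}{12}\phi+\frac{(9A^2-22\phi)_+}{120}-\frac{(B^2-3\phi)_+}{12}. \tag{3.8}$$

By (3.5), $\phi\le\psi\le\frac65\phi$. A firm with zero output satisfies $a_j^2\le Q^2\le2\phi$, so it has no effect on $\psi$. In particular, if $a_i\le Q(S)$, all three members of (3.2) vanish.

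Suppose then that $z>0$, in the notation of Lemma 3.2. Write $\phi':=\phi(S+i)$ and $\delta:=\psi(S+i)-\psi(S)$. We must prove

$$\beta_iz^2/4\le\delta\le\beta_ix^2. \tag{3.9}$$

*Case 1: $m=0$.* Here $a_i=2x$ and $\phi'=x^2$, so (3.8) gives $\psi(S+i)=\beta_ix^2$. The upper bound follows from $\psi(S)\ge0$.

With $Q:=Q(S)$ we have $Q\le x$, $z=2x-Q$, and $a_j\le x$ for $j\in S$. By (3.5),

$$\psi(S)\le\tfrac35xQ\le xQ-\tfrac14Q^2=x^2-\tfrac14z^2.$$

Since $\beta_i\ge1$, the lower bound follows.

In the other two cases we pass from $S$ to $S+i$ by changing first $\phi$, and then $A$ or $B$. For fixed $A$ and $B$, the slope of (3.8) in $\phi$ lies in $[9/10,4/3]$.

*Case 2: $m\ge1$ and firm $i$ is high.* Then

$$\frac9{10}\Delta\le\delta\le\frac43\Delta+\frac{(9a_i^2-22\phi')_+}{120}.$$

By (3.6), $\Delta\ge xz/2\ge z^2/3$, which gives the lower bound. By (3.7),

$$9a_i^2-22\phi'\le14x^2+14xs-\Big(2+\frac{11}m\Big)s^2\le\Big(14+\frac{49}{2+11/m}\Big)x^2.$$

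If $m\le2$, this is at most $24x^2$, and $\frac43\Delta\le x^2$. If $m\ge3$, it is at most $44x^2$, and $\frac43\Delta\le\frac56x^2$. Either way $\delta\le\frac65x^2$.

*Case 3: $m\ge1$ and firm $i$ is low.* Then

$$\frac9{10}\Delta-\frac{(a_i^2-3\phi')_+}{12}\le\delta\le\frac43\Delta\le x^2.$$

By (3.7),

$$a_i^2-3\phi'\le x^2+xs-\frac{m+3}{2m}s^2\le\Big(1+\frac m{2(m+3)}\Big)x^2.$$

With $t:=z/x$, it follows from (3.6) that

$$\frac{\delta-z^2/4}{x^2}\ge\frac{9t}{20}-\frac{t^2}4-\frac1{12}\Big(1+\frac m{2(m+3)}\Big).$$

The right side decreases in $t\ge1$. If $m=1$, then $t\le3/2$ and it is at least $\frac9{80}-\frac3{32}>0$. If $m\ge2$, then $t\le4/3$ and it is at least $\frac7{45}-\frac18>0$. This proves (3.9).

Now let the slopes be arbitrary in $[1,6/5]$. For $\tau\in[1,6/5)$, set $\beta_i^\tau:=6/5$ if $\beta_i>\tau$, and $\beta_i^\tau:=1$ otherwise. Let $\psi^\tau$ be the corresponding function (3.8). The average of $\beta_i^\tau$ over $\tau$ is $\beta_i$, and $E_i,R_i$ depend only on the numbers $a_j$. Hence

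$$\psi:=5\int_1^{6/5}\psi^\tau\,d\tau$$

has the required properties. □

**Lemma 3.4** *A market has a market potential in each of the following cases:*

(a) *it has at most two firms, and the slopes lie in $[1,\bar\kappa]$;*

(b) *all $a_i$ are equal, and the slopes lie in $[1,27/20]$.*

*Proof* (a) Put $\psi(\{i\}):=\beta_ia_i^2/4$. Condition (3.2) requires $\psi(\{1,2\})$ to lie in two intervals, which are nonempty by (3.6). They meet if

$$\beta_i\big(a_i^2/4-R_i(\{j\})\big)\le\beta_j\big(a_j^2/4-E_j(\{i\})\big)$$

for both orders $(i,j)$. After division by $a_i^2$, this follows from (3.1).

(b) By homogeneity take $a_i=1$. For $|S|=m$, we modify Rosenthal's potential [17] to

$$\psi(S):=\sum_{l=1}^m\frac1{(l+1)^2}+\frac1{(m+1)^2}\sum_{j\in S}(\beta_j-1).$$

Then

$$\psi(S+i)-\psi(S)=\frac{\beta_i}{(m+2)^2}-\frac{2m+3}{(m+1)^2(m+2)^2}\sum_{j\in S}(\beta_j-1).$$

Here $R_i=(m+2)^{-2}$ and $E_i=\frac14(m+1)^{-2}$, so the upper bound in (3.2) is clear. The lower bound follows from

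$$\tfrac7{20}\,m(2m+3)\le\tfrac14\,m(3m+4),$$

which is equivalent to $m(m-1)\ge0$. □

**Theorem 3.1** *A set-up cost model, with any numbers of firms and markets and any nondecreasing functions $F_i$, is solvable under each of the following conditions:*

(i) *its spread is at most $6/5$;*

(ii) *at most two firms have access to each market, and the spread is at most $(7+\sqrt{13})/8$;*

(iii) *$a_{ik}$ does not depend on $i$, and the spread is at most $27/20$.*

*The constants in* (ii) *and* (iii) *cannot be increased.*

*Proof* Normalize the model and apply Lemmas 3.1, 3.3 and 3.4. Sharpness follows from Example 3.1 with $t=(1+\sqrt{13})/4$ and with $t=1$. □

*Remark 3.1* Suppose consumers in market $k$ pay a common affine price, and firm $i$ receives this price divided by $1+\tau_{ik}$, where $\tau_{ik}\ge0$ is a tariff. In a set-up cost model, no pattern of tariffs up to $20\%$ can destroy existence. By Example 3.1, tariffs of $33\%$ can.

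*Remark 3.2* Entry and output are chosen simultaneously, as in [13]. The theorem does not cover two-stage games in which an entrant anticipates its rivals' adjustment.

## 4 A solution method and the critical spread

The proof above gives a method for a normalized set-up cost model with slopes in $[1,6/5]$.

**Algorithm**

Choose a tolerance $\epsilon\ge0$ and set $J_i:=\emptyset$ for all $i$.

*Step 1:* Solve (2.4) in every market to obtain $x(J)$.

*Step 2:* If $\Gamma_i(J,I)\le\epsilon$ for all $i$ and $I$, stop. Otherwise choose $i,I$ with $\Gamma_i(J,I)>\epsilon$, replace $J_i$ by $I$, and return to Step 1.

**Proposition 4.1** *The algorithm stops at a point where no firm can gain more than $\epsilon$. For $\epsilon>0$, it makes at most $\frac3{5\epsilon}\sum_k\max_ia_{ik}^2$ changes of plan, whatever the number of firms.*

*Proof* Each change increases (3.3) by more than $\epsilon$, and there are finitely many plans. Initially $\Psi=0$. By Lemma 3.3 and (3.5), $\Psi\le\frac35\sum_k\max_ia_{ik}^2$. Lemma 2.1 bounds the gains at termination. □

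Let $\kappa^*$ be the infimum of the spreads of unsolvable set-up cost models.

**Theorem 4.1** *We have $6/5\le\kappa^*\le(7+\sqrt{13})/8$, and every set-up cost model of spread at most $\kappa^*$ is solvable.*

*For each rational $\kappa>\kappa^*$ there is a number $d$ such that solvability is NP-complete for set-up cost models with $d$ markets and slopes in $[1,\kappa]$. If $\kappa>(7+\sqrt{13})/8$, four markets and single set-up costs suffice.*

*Proof* The bounds come from Theorem 3.1 and Example 3.1. Since $\Gamma_i(J,I)$ is continuous in $(a,\beta,F)$, Lemma 2.1 shows that unsolvability survives small perturbations of these data. In a normalized unsolvable model, replace each $\beta_{ik}$ by $\beta_{ik}^{1-\eta}$ with small $\eta>0$. The model stays unsolvable and its spread falls. Thus the infimum is not attained.

For fixed $d$, a stable plan can be checked in polynomial time, so the problem is in NP.

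Let $\kappa>\kappa^*$. By the perturbation property, there is an unsolvable model $\mathcal M$ with rational data and slopes in $[1,\kappa]$. Let it have $d_0$ markets, and put $\bar a:=\max a_{ik}$.

We reduce from Subset Sum, which is NP-complete [10]: given positive integers $w_j$ and $T$, decide whether some of the $w_j$ sum to $T$. Put $q:=T+1$. Add to $\mathcal M$ a market $0$ and the following firms, all with slopes $1$ and single set-up costs.

| Firm | $a$ in market $0$ | $a$ in each old market | Set-up cost |
|---|---|---|---|
| blocker | $q+1$ | $2\bar a$ | $d_0\bar a^2+1$ |
| guard | $3q$ | no access | $q^2$ |
| item $j$ | $q+w_j$ | no access | $w_j^2/2$ |

In an equilibrium the blocker is active, since otherwise the old firms would be in an equilibrium of $\mathcal M$. It earns at most $\bar a^2$ in each old market, so it must earn at least $1$ in market $0$. Hence $Q_0\le q$.

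An active guard would give $Q_0\ge3q/2$. So the guard is inactive, which requires $(3q-Q_0)^2/4\le q^2$. Thus $Q_0=q$. The blocker then sells $1$ in market $0$ and each active item sells $w_j$, so the active items sum to $T$.

Conversely, let the items of a subset with sum $T$ sell $w_j$. Let the blocker sell $1$ in market $0$ and $\bar a$ in each old market, and let all other firms be inactive. Every active firm maximizes its operating profit and covers its set-up cost. By entering, the guard earns at most $q^2$, an item at most $w_j^2/4$, and an old firm nothing. This is an equilibrium.

For the last assertion, take $\mathcal M$ from Example 3.1 with rational data. □

## 5 Models with capacities

A firm that produces at capacity need not make room for an entrant, so the gap used in Section 3 can vanish. We show that any departure from product form then leads to hardness.

A *slope table* is a finite list of firm types $t$, each with a set $K_t$ of markets and rational slopes $\beta_{tk}>0$. Its spread is defined by (2.2). A *model over the table* has any number of firms. Each has one of the types, its own intercepts, a box $U_i=[0,\bar x_i]$ with $\bar x_i\ge0$, and an increasing piecewise-linear concave cost of its total output $X_i:=\sum_kx_{ik}$.

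Write $s_{ik}:=Q_k-x_{ik}$. We call firm $i$ a *switch with threshold $\tau_i$* if its only best response is $\bar x_i$ when

$$\ell_i:=\sum_k\beta_{ik}\bar x_{ik}s_{ik}<\tau_i,$$

its only best response is $0$ when $\ell_i>\tau_i$, and it has exactly these two when $\ell_i=\tau_i$. It is *on* at $\bar x_i$ and *off* at $0$.

**Lemma 5.1** *Given types, nonzero capacity vectors and thresholds for all firms, one can compute in polynomial time intercepts and two-piece costs that make every firm a switch with its threshold.*

*Proof* Take $\alpha_{ik}:=2M$ and $h_i:=\min\{3MX_i,\ MX_i+F_i\}$, where

$$F_i:=M\sum_k\bar x_{ik}-\sum_k\beta_{ik}\bar x_{ik}^2-\tau_i.$$

Choose $M>2(\max\beta_{ik})\sum_{j,k}\bar x_{jk}$ so large that all $F_i>0$. The profit is the maximum of two functions. The first decreases strictly in each coordinate and equals $0$ at $0$. The second increases strictly in each coordinate and equals $\tau_i-\ell_i$ at $\bar x_i$. □

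When firm $j\ne i$ is on, it contributes $g_{ij}:=\sum_k\beta_{ik}\bar x_{ik}\bar x_{jk}$ to $\ell_i$.

**Lemma 5.2** *If the table has spread greater than $1$, there is a ring of an odd number of firms, with rational capacities, in which each firm $i$ and its predecessor $i^-$ satisfy*

$$g_{ii^-}>\sum_{j\ne i,i^-}g_{ij}. \tag{5.1}$$

*Proof* We can fit $\beta_{tk}=u_tv_k$ on a spanning forest of the type–market graph. As the spread exceeds $1$, some other edge violates this equation and closes a cycle. So there are distinct markets $1,\dots,m$, with $m\ge2$, and types $t_k$ having access to markets $k$ and $k+1$ (modulo $m$), such that

$$b_k:=\beta_{t_k,k},\qquad b_k':=\beta_{t_k,k+1}\qquad\text{satisfy}\qquad\prod_kb_k\ne\prod_kb_k'.$$

Reversing the cycle if necessary, assume $\prod b_k>\prod b'_k$. Then there are rationals $\omega_k>0$ with $b_k\omega_k>b_k'\omega_{k+1}$ for all $k$. Give firm $k$ type $t_k$, capacity $\omega_k$ in market $k$, capacity $1$ in market $k+1$, and capacity $0$ elsewhere. If $m$ is odd, (5.1) holds.

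If $m$ is even, change market $1$ only. There firm $1$ gets capacity $\eta$ and firm $m$ gets $\eta(1+\eta)$. Between them insert a firm $0$ of type $t_1$, which sells only in market $1$ and has capacity $\omega_1/\eta$. Firm $0$ satisfies (5.1). As $\eta\downarrow0$, the conditions for firms $1$ and $m$ tend to $b_1\omega_1>b_1'\omega_2$ and $b_m\omega_m>b_m'\omega_1$. The others are unchanged. A small rational $\eta$ therefore works. □

**Theorem 5.1** *Fix a slope table. If its spread is $1$, every model over it is solvable. Otherwise solvability of models over it is NP-complete, even if every cost has two pieces. In particular, this holds for two markets and any two nonproportional positive rational slope vectors.*

*Proof* The first statement is Proposition 2.1.

For membership in NP, guess for each firm an affine piece of its cost that is attained at equilibrium, with slope $c_i$. This piece majorizes the cost, so $x_i$ is also optimal for it. Hence $x_{ik}$ is the projection of $(\alpha_{ik}-c_i)/\beta_{ik}-Q_k$ onto $[0,\bar x_{ik}]$. Summing over $i$ gives a strictly monotone piecewise-linear equation for $Q_k$. We solve it and check deviations piece by piece.

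For hardness, take the ring of Lemma 5.2. Scale it so that its total capacity in market $1$ is less than $1/2$. Choose thresholds $\tau_i^0$ strictly between the two sides of (5.1). With these thresholds each switch must take the state opposite to its predecessor's, so the ring has no equilibrium.

Fix an integer $C\ge1$ with $\beta_{i1}\bar x_{i1}C>\sum_{j\neq i}g_{ij}$ for every ring firm having $\bar x_{i1}>0$. Given a Subset Sum instance $(w_j,T)$, put $W:=T+C$ and give the ring firms the thresholds $\tau_i^0+\beta_{i1}\bar x_{i1}W$. Add the following switches of type $t_1$, selling only in market $1$:

- a guard of capacity $W$, indifferent when the others supply $T-\frac12$;
- for each $j$, an item of capacity $w_j$, indifferent when the others supply $T-w_j+\frac12$.

Suppose the guard is on in an equilibrium. Then all items are off, and the ring faces its original thresholds, which is impossible. So the guard is off, and $Q_1\ge T-\frac12$. The items thus supply at least $T$. Some item is on, which requires $Q_1\le T+\frac12$. Hence the items supply exactly $T$.

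Conversely, switch on a set of items with sum $T$, and switch off the guard and the other items. These firms are optimal whatever the ring does. By the choice of $C$, each ring firm that sells in market $1$ prefers to be on. Starting from these firms, set each remaining ring firm opposite to its predecessor. This gives an equilibrium. □

## 6 Local equilibria

When global equilibria are too costly to find, one may look for local ones, as in [14]. In two markets this relaxation does not remove the difficulty.

Fix nonproportional positive rational vectors $\beta,\beta'\in\mathbb R^2$. In this section every firm has one of these slope vectors, a box, and an increasing cost $cX-\frac\gamma2X^2$ of its total output $X$, with $\gamma>0$.

For a firm with slope vector $b$, let $y$ be its output minus the midpoint of its box, and let $Y:=y_1+y_2$. Given any *centre* $\hat Q\in\mathbb Q^2$, we can choose $c$ large and adjust the intercepts so that its marginal profit in market $k$ is

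$$b_k(\hat Q_k-Q_k-y_k)+\gamma Y. \tag{6.1}$$

**Lemma 6.1** *There are constants $C,\eta>0$ such that, for every centre $\hat Q$ and every rational $\sigma>0$, one can construct three firms, with capacities at most $C\sigma$, having the following properties.*

(a) *Their marginal profits are all negative if $Q_k-\hat Q_k\ge C\sigma$ for both $k$. They are all positive if $Q_k-\hat Q_k\le-C\sigma$ for both $k$.*

(b) *Fix the supply of all other firms. Let $u$ be the value of $Q-\hat Q$ when the three firms are at their midpoints. If $\|u\|_\infty\le\eta\sigma$, the three firms have no local equilibrium.*

We call these three firms a *trap* of size $\sigma$.

*Proof* By scaling, take $\sigma=1$. Put $\theta_k:=\beta_k^{-1}/(\beta_1^{-1}+\beta_2^{-1})$ and define $\theta'_k$ from $\beta'$ in the same way. We may assume $\theta_1>\theta_1'$. Let $q:=Q-\hat Q$.

The first two firms have slopes $\beta,\beta'$ and centred outputs $y,y'\in[-H,H]^2$. Choose their coefficients $\gamma$ so that, after division by the slopes, (6.1) becomes

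$$-q_k-y_k+(2-p)\theta_kY,\qquad -q_k-y'_k+(2-p')\theta'_kY'. \tag{6.2}$$

Here $p,p'\in(0,2)$ satisfy $pp'>1$ and will be fixed below.

The third firm sells only in market $1$. It has slope $\beta_1$, centred output $e\in[-1,1]$ and $\gamma=3\beta_1$. Its profit is strictly convex, so local optimality requires

$$e=\pm1,\qquad eq_1\le2. \tag{6.3}$$

We have $q=y+y'+(e,0)+u$.

For given $e$ and $u$, the first-order conditions of the first two firms on their boxes have at most one solution. Indeed, let $(\delta,\delta')$ be the difference of two solutions. Comparing the conditions in each coordinate gives

$$2|\delta_k|\le(2-p)\theta_k\|\delta\|_1+|\delta'_k|.$$

Hence $p\|\delta\|_1\le\|\delta'\|_1$, and likewise $p'\|\delta'\|_1\le\|\delta\|_1$. So $\delta=\delta'=0$. The same argument shows that the linear system obtained by setting (6.2) to zero is nonsingular.

For $u=0$, summing this system over $k$ gives $pY+Y'=Y+p'Y'=-e$. Adding its two equations for market $1$ then gives $q_1=Ke$, where

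$$3K=1+\frac{(2-p)(1-p')\theta_1-(2-p')(p-1)\theta_1'}{pp'-1}.$$

At $p'=1/p$ the numerator equals

$$\frac{p-1}p\big[(2-p)\theta_1-(2p-1)\theta_1'\big],$$

which is positive for $p$ slightly above $1$. Fix such a rational $p$, and take a rational $p'$ so close to $1/p$ from above that $K>3$.

For large $H$ and small $\eta$, the solution of the linear system is interior and satisfies $eq_1>2$ whenever $e=\pm1$ and $\|u\|_\infty\le\eta$. By uniqueness it is the only candidate for a local equilibrium, and it violates (6.3). This proves (b). Property (a) follows from (6.1) for large $C$. □

**Theorem 6.1** *For the two-market models of this section, it is NP-hard to distinguish those having a global equilibrium from those having no local equilibrium.*

*Proof* We reduce from Exact Cover [10]: given nonempty sets $D_1,\dots,D_M\subseteq\{1,\dots,N\}$, decide whether some of them partition $\{1,\dots,N\}$.

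Constants in $O(\cdot)$ will depend only on $\beta$ and $\beta'$. Let $\rho:=1/(C_1M)$ for a sufficiently large integer constant $C_1$, and put

$$\nu:=(1,2),\qquad w_j:=\sum_{r\in D_j}\rho^{2r},\qquad T:=\sum_{r=1}^N\rho^{2r}.$$

*Construction.* Item firm $j$ has slopes $\beta$ and box $[0,w_j\nu]$. For each level $r\le N$ and each $l\in\{-1,0,\dots,M-1\}\setminus\{0\}$ there is a trap $(r,l)$ of size $\rho^{2r+1}$. Its *default* output is full capacity if $l>0$, and zero if $l<0$. Let $Q^0$ be $T\nu$ plus the total default output.

The centre $\hat Q^{r,l}$ of trap $(r,l)$ is the total supply in the following configuration:

- the items supply $(T+l\rho^{2r})\nu$;
- trap $(r,l)$ is at its midpoints;
- each trap $(r,l')$ is at zero for $l'<l$, and at capacity for $l'>l$;
- the traps of other levels are at their defaults.

Thus

$$\hat Q^{r,l}=Q^0+l\rho^{2r}\nu+O(M\rho^{2r+1}). \tag{6.4}$$

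The items have centre $Q^0$ and a coefficient $\gamma>2\max_k\beta_k$. Their profits are strictly convex in each coordinate, so their local maximizers are vertices. At the vertices $(w_j,0)$ and $(0,2w_j)$ we have $|Y|=w_j/2$. Take $\gamma$, of polynomial bit length, so large that both marginal profits (6.1) have the sign of $Y$ there, for every feasible $Q$. These two vertices are then not local maximizers, which leaves only $0$ and $w_j\nu$.

*An exact cover gives a global equilibrium.* Put the items of the cover at capacity, the other items at zero, and the traps at their defaults. Then $Q=Q^0$. Integrating (6.1) shows that an item loses $\frac12w_j^2\sum_k\beta_k\nu_k^2$ by moving to the opposite vertex. So the items are globally optimal.

A deviation by a firm of trap $(r,l)$ changes $Q$ by $O(\rho^{2r+1})$. By (6.4) and Lemma 6.1(a), its marginal profits have the sign of $l$ throughout its box. Its default output is therefore globally optimal.

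*A local equilibrium gives an exact cover.* Let $l_r+1$ be the number of items at capacity whose set contains $r$. The items supply $(T+\sum_rl_r\rho^{2r})\nu$. We show by induction on $r$ that $l_r=0$ and that the traps of level $r$ are at their defaults.

If this holds for the earlier levels, then

$$Q=Q^0+l_r\rho^{2r}\nu+O(M\rho^{2r+1}).$$

By (6.4) and Lemma 6.1(a), trap $(r,l)$ is at zero for $l<l_r$ and at capacity for $l>l_r$.

Suppose $l_r\ne0$. The supply outside trap $(r,l_r)$ then differs from that in its defining configuration only by contributions of later levels. These are $O(M\rho^{2r+2})$, hence at most $\eta\rho^{2r+1}$. This contradicts Lemma 6.1(b). So $l_r=0$, and the traps of level $r$ are at their defaults. Every element is thus covered exactly once. □

*Remark 6.1* The reductions use numbers with polynomially many digits, and strong NP-hardness is not claimed. Whether $\kappa^*=(7+\sqrt{13})/8$ remains open. By Lemma 3.1, it would suffice to extend Lemma 3.4(a) to any number of firms.
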